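\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Nonstationary Gauss-Markov Processes:\\ A Short Proof of the Dispersion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tian and Kostina on the dispersion of the nonstationary Gauss-Markov source. The existing achievability proofs bound the probability of a distortion ball by means of a proxy source and a typical set. We replace that analysis by one inequality that holds for every source sequence. The probability of the ball is log-concave in the distortion level, so a tangent line reverses the Chernoff bound. Elementary calculus then yields the Gaussian approximation with remainder $O(\log n/n)$. The argument is the same for stable, unit-root and unstable sources, and it uses neither parameter estimation nor an estimate of the exponentially large eigenvalue of the covariance matrix. Independently, we derive the bounds of Tian and Kostina on the maximum likelihood estimator from one Gaussian integral and one linear recurrence.
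\end{abstract}

\begin{IEEEkeywords}
Dispersion, lossy compression, finite blocklength, Gauss-Markov source, log-concavity, reverse Chernoff bound, parameter estimation.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Overview}
\IEEEPARstart{L}{et} $Z_1,Z_2,\ldots$ be i.i.d.\ $\mathcal N(0,\sigma^2)$. The Gauss-Markov process with gain $a\ge0$ is
\begin{equation}
U_0=0,\qquad U_i=aU_{i-1}+Z_i,\quad i\ge1. \label{model}
\end{equation}
Let $nR(n,d,\epsilon)$ be the logarithm of the smallest number of codewords that reproduce $U_1^n$ within mean squared error $d$ with probability at least $1-\epsilon$. The main theorem of Tian and Kostina~\cite[Th.~5--7]{TK} says that in the nonstationary case $a>1$,
\begin{equation}
-\frac{\log n}{2n}+O\Big(\frac1n\Big)\le R(n,d,\epsilon)-\R_U(d)-\sqrt{\frac{\V_U(d)}n}\,Q^{-1}(\epsilon)\le O\Big(\frac1{\sqrt n\log n}\Big), \label{TKmain}
\end{equation}
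where $\R_U(d)$ is the rate-distortion function and $\V_U(d)$ is the informational dispersion. Ta\c{s}\c{c}\i{} and Kostina~\cite{TaK} improved the right side to $O(\log n/n)$.

Our contribution is a simpler proof of~\eqref{TKmain}, including that improvement. It rests on the following observation. If $Y$ is a Gaussian vector, then for every point $x$ and every $D>0$,
\begin{equation}
\Prob\big[\|x-Y\|^2\le D\big]\ \ge\ \inf_{s>0}\frac{\E\exp\big(s(D-\|x-Y\|^2)\big)}{esD}. \label{reverse}
\end{equation}
The numerator is the Chernoff \emph{upper} bound on the same probability. Inequality~\eqref{reverse} takes a few lines to prove, and it reduces the hard step of~\eqref{TKmain} to maximizing an explicit concave function of one variable. The whole proof is in Section~\ref{sec:disp} and Appendices~\ref{app:spec}--\ref{app:aep}.

In~\cite{TK}, the proof of~\eqref{TKmain} depends on tail bounds for the maximum likelihood (ML) estimator of $a$. Ours does not. Since those bounds are the other principal result of~\cite{TK}, we give them a separate short proof in Section~\ref{sec:est} and Appendix~\ref{app:est}.

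\subsection{Motivations}
After a rotation, $U_1^n$ has independent coordinates, and the quantity that governs its compressibility is a weighted sum of $\chi^2$ variables. The expansion~\eqref{TKmain} is what the Berry-Esseen theorem predicts for that sum. The difficulty is to connect the sum to the probability that a random codeword covers the source. This connection is known as the second-order lossy asymptotic equipartition property (AEP). A short proof of it allows the coding theorem to be derived from textbook facts.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathsf M'$ for a transpose, and $Q$ for the standard normal tail function. Logarithms are natural. Unless indicated otherwise, sums and products run over $i=1,\ldots,n$. The constants $c$, $C$ and those implied by $O(\cdot)$ may depend on $a,\sigma,d,\epsilon$, but not on $n$. A function $f\ge0$ is log-concave if $\log f$ is concave, with $\log0=-\infty$.

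\section{Previous Works}

\subsection{Parameter Estimation}
White~\cite{White} found the limit law of the ML estimator for $a>1$ by expressing a moment generating function as a tridiagonal determinant. Bercu~\cite{Bercu} studied large deviations in the explosive case, and Rantzer~\cite{Rantzer} gave a nonasymptotic Chernoff bound. Tian and Kostina~\cite{TK} evaluated that bound exactly and extracted its exponents from a detailed analysis of two nonlinear recursions. We use the same Chernoff bound, but work with the linear recurrence for the determinant. This device is classical. Gonz\'alez and Rojas~\cite{GR} apply it to a different, decoupled bound for the same estimator.

\subsection{Nonasymptotic Rate-distortion Theory}
Gray~\cite{Gray} found the rate-distortion function of Gaussian autoregressive sources. The dispersion of memoryless sources is due to Ingber and Kochman~\cite{IK} and to Kostina and Verd\'u~\cite{KV}. The lossy AEP in~\cite{KV} uses the empirical distribution of the source sequence as a proxy for the source. Tian and Kostina built a proxy from the ML estimate of $a$, first for $a<1$~\cite{TK0} and then for $a>1$~\cite{TK}.

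The closest work is that of Ta\c{s}\c{c}\i{} and Kostina~\cite{TaK}, which already avoids parameter estimation. They construct a typical set from a product of point masses and prove a theorem for independent components under four regularity conditions, including a sixth-order tilted moment bound. They specialize it to Gaussian autoregressive sources using a circulant approximation and Lidskii's theorem. Their result covers every $a$ and is more general than ours. We claim only the proof as new.

We keep the outer structure of~\cite{KV}, namely the tilted-information converse, random coding, and a Taylor expansion in the tilting parameter. The use of eigenvalue interlacing comes from~\cite{TK0}, and the use of a unit determinant to absorb the large eigenvalue comes from~\cite{Gray}. All of these steps are proved below.

\subsection{Log-concavity}
Log-concavity is a standard tool for Gaussian small ball probabilities, see e.g.~\cite{PV}, and Dereich and Lifshits~\cite{DL} relate randomly centered balls to random quantization. It is also known that log-concavity permits a reversal of the Chernoff bound. Brazitikos and Chasapis~\cite[Th.~1.1]{BC} prove one such inequality. Inequality~\eqref{reverse} is an elementary relative of theirs, adapted to nonnegative random variables. We are not aware of an earlier use of such a bound in the proof of a dispersion theorem.

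\section{Parameter Estimation}
\label{sec:est}
In this section $a>1$ and $n\ge2$. The ML estimator of $a$ is
$\hat a\triangleq\sum_{i=1}^{n-1}U_iU_{i+1}\big/\sum_{i=1}^{n-1}U_i^2$.

\subsection{Nonasymptotic Bounds}
Fix $\eta>0$ and a sign $\pm$. For $\tau>0$ define
\begin{equation}
b\triangleq a\pm\tau,\qquad \kappa\triangleq\tau(2\eta-\tau),\qquad p_0\triangleq1,\qquad p_\ell\triangleq1+b^2+\kappa-\frac{b^2}{p_{\ell-1}}. \label{pivots}
\end{equation}

\begin{theorem}\label{th:est}
If $p_1,\ldots,p_{n-1}$ are positive, then
\begin{equation}
\Prob[\pm(\hat a-a)\ge\eta]\le(p_1\cdots p_{n-1})^{-1/2}. \label{est1}
\end{equation}
For $0<\tau<2\eta$ they are positive, and
\begin{equation}
p_1\cdots p_{n-1}\ge\kappa\rho^{n-2}, \label{est2}
\end{equation}
where $\rho\ge b^2$ is the larger root of $f(z)\triangleq(z-1)(z-b^2)-\kappa z$.
\end{theorem}

With $\tau=\sigma^2s$, the number $p_\ell$ is $1-2\sigma^2\alpha_\ell$ or $1-2\sigma^2\beta_\ell$ in the notation of~\cite{TK}, according to the sign. Optimizing~\eqref{est1} over $\tau$ therefore gives~\cite[Th.~1]{TK}.

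\subsection{Asymptotic Bounds}
Let $\eta_1\triangleq a-1/a$ and $\eta_2\triangleq(3a+\sqrt{a^2+8})/4$, and put
\[
I^+\triangleq\log(a+2\eta),\qquad
I^-\triangleq\begin{cases}
\log a,&0<\eta\le\eta_1,\\
\frac12\log\frac{2a\eta-a^2+1}{1-(\eta-a)^2},&\eta_1<\eta<\eta_2,\\
\log(2\eta-a),&\eta\ge\eta_2.
\end{cases}
\]

\begin{theorem}\label{th:exp}
For fixed $\eta>0$,
\[
\Prob[\hat a-a\ge\eta]\le e^{-nI^++o(n)},\qquad \Prob[|\hat a-a|\ge\eta]\le e^{-nI^-+o(n)}.
\]
For any sequence of thresholds $\eta(n)\ge e^{-o(n)}$, we have $\Prob[|\hat a-a|\ge\eta(n)]\le a^{-n+o(n)}$.
\end{theorem}

Theorem~\ref{th:exp} contains the exponent bounds of~\cite[Th.~2 and~3]{TK}, where $\sqrt n\,\eta(n)\to\infty$ is assumed. Both theorems are proved in Appendix~\ref{app:est}.

\begin{remark}
We treat Gaussian noise only. The extension of these exponents to all sub-Gaussian noise, stated in~\cite[Th.~4]{TK}, needs a further hypothesis. Let $Z_i$ be symmetric on $\{-1,0,1\}$ with $\Prob[Z_i=0]=q\in(1/a,1)$. The event $Z_1=\cdots=Z_{n-2}=0$, $Z_{n-1}=Z_n=1$ forces $\hat a-a=1$, and its probability has exponent $\log(1/q)<\log a$. This has no bearing on~\eqref{TKmain}.
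\end{remark}

\section{The Dispersion of the Gauss-Markov Source}
\label{sec:disp}
In this section $a\ge0$ is arbitrary.

\subsection{Rate-distortion Function and Dispersions}
The $n$-th order rate-distortion function $\R_n(d)$ is the minimum of $\frac1nI(U_1^n;W)$ subject to $\E\|U_1^n-W\|^2\le nd$. Let $W^\star$ attain it, and let $\lambda_n\triangleq-\R_n'(d)$. The $\mathsf d$-tilted information~\cite{KV} is
\[
\jmath_n(u)\triangleq-\log\E\exp\big(\lambda_n(nd-\|u-W^\star\|^2)\big).
\]
The rate-distortion function, the informational dispersion and the operational dispersion are
\begin{gather*}
\R_U(d)\triangleq\limsup_{n\to\infty}\R_n(d),\qquad \V_U(d)\triangleq\limsup_{n\to\infty}\frac1n\Var[\jmath_n(U_1^n)],\\
V_U(d)\triangleq\lim_{\epsilon\to0}\limsup_{n\to\infty}\,n\Big(\frac{R(n,d,\epsilon)-\R_U(d)}{Q^{-1}(\epsilon)}\Big)^2.
\end{gather*}

Let $g(w)\triangleq1+a^2-2a\cos w$ and $d_{\max}\triangleq\frac1\pi\int_0^\pi\sigma^2/g(w)\,dw=\sigma^2/|a^2-1|$, with $1/0=\infty$. As in~\cite{TK}, we fix $d\in(0,d_{\max})$. The right side of
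\begin{equation}
d=\frac1\pi\int_0^\pi\min\Big(\theta,\frac{\sigma^2}{g(w)}\Big)dw \label{water}
\end{equation}
increases strictly and continuously from $0$ to $d_{\max}$ as $\theta$ ranges over $(0,\sigma^2/g(0))$. So~\eqref{water} determines a water level $\theta$ in that interval. Set
\[
\bar R\triangleq\frac1{2\pi}\int_0^\pi\log\max\Big(g(w),\frac{\sigma^2}\theta\Big)dw,\qquad
\bar V\triangleq\frac1{2\pi}\int_0^\pi\min\Big(1,\frac{\sigma^4}{\theta^2g(w)^2}\Big)dw>0.
\]

\begin{lemma}\label{lem:info}
$\R_U(d)=\bar R$ and $\V_U(d)=\bar V$.
\end{lemma}

These formulas are due to~\cite{Gray} and~\cite{TK0,TK}, respectively. Appendix~\ref{app:spec} contains a proof.

\subsection{Second-order Coding Theorem}

\begin{theorem}[Gaussian approximation]\label{th:main}
For the source~\eqref{model} and every $d\in(0,d_{\max})$, we have $V_U(d)=\V_U(d)$.
\end{theorem}

This is an immediate consequence of the next two bounds, proved in Appendices~\ref{app:conv} and~\ref{app:ach}.

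\begin{theorem}[Converse]\label{th:conv}
For $d\in(0,d_{\max})$ and $\epsilon\in(0,1)$,
\[
R(n,d,\epsilon)\ge\R_U(d)+\sqrt{\frac{\V_U(d)}n}\,Q^{-1}(\epsilon)-\frac{\log n}{2n}+O\Big(\frac1n\Big).
\]
\end{theorem}

\begin{theorem}[Achievability]\label{th:ach}
For $d\in(0,d_{\max})$ and $\epsilon\in(0,1)$,
\[
R(n,d,\epsilon)\le\R_U(d)+\sqrt{\frac{\V_U(d)}n}\,Q^{-1}(\epsilon)+O\Big(\frac{\log n}n\Big).
\]
\end{theorem}

\subsection{The Connection between Lossy AEP and Log-concavity}
Write~\eqref{model} as $\mathsf FU_1^n=Z_1^n$, where $\mathsf F$ has $1$ on the diagonal, $-a$ just below it, and $0$ elsewhere. Let $\mu_1\le\cdots\le\mu_n$ be the eigenvalues of $\mathsf F'\mathsf F$. The covariance of $U_1^n$ is $\sigma^2(\mathsf F'\mathsf F)^{-1}$, and rotations preserve distances. We may therefore replace $U_1^n$ by the vector $X$ with coordinates
\[
X_i=\sigma_iG_i,\qquad \sigma_i^2\triangleq\sigma^2/\mu_i,\qquad G_i\ \text{i.i.d.}\ \mathcal N(0,1).
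\]
We use the limiting water level $\theta$ at every blocklength, and define
\begin{equation}
\lambda\triangleq\frac1{2\theta},\qquad \delta_i\triangleq\min(\theta,\sigma_i^2),\qquad \nu_i\triangleq\sigma_i^2-\delta_i,
\qquad\text{so that}\qquad 1+2\lambda\nu_i=\frac{\sigma_i^2}{\delta_i}. \label{params}
\end{equation}
Let the random codeword $Y$ have independent coordinates $Y_i\sim\mathcal N(0,\nu_i)$. It covers a point $x$ with probability
\[
B(x)\triangleq\Prob\big[\|x-Y\|^2\le nd\big].
\]
For $s>0$, a Gaussian integral in each coordinate gives
\begin{equation}
\Lambda(x,s)\triangleq-\log\E\,e^{s(nd-\|x-Y\|^2)}=-snd+\sum\Big[\frac12\log(1+2s\nu_i)+\frac{sx_i^2}{1+2s\nu_i}\Big]. \label{Lambda}
\end{equation}
Both coding bounds are expressed through the random variable
\begin{equation}
J\triangleq\Lambda(X,\lambda)=-\lambda nd+\sum\Big[\frac12\log\frac{\sigma_i^2}{\delta_i}+\lambda\delta_iG_i^2\Big]. \label{J}
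\end{equation}

\begin{lemma}[Reverse Chernoff bound]\label{lem:rev}
Inequality~\eqref{reverse} holds for every zero-mean, possibly degenerate, Gaussian vector $Y$ in $\R^n$, every $x\in\R^n$ and every $D>0$.
\end{lemma}

For our codeword distribution, Lemma~\ref{lem:rev} reads
\begin{equation}
-\log B(x)\le\sup_{s>0}\big[\Lambda(x,s)+\log(esnd)\big]\qquad\text{for every }x\in\R^n. \label{sup}
\end{equation}
The function in brackets is concave in $s$. Near $s=\lambda$ its curvature is at least of order $n$, whatever $x$ is. For $x=X$, its slope at $\lambda$ is $O(\sqrt{n\log n})$ with high probability. Its maximum then exceeds its value at $\lambda$ by $O(\log n)$, which gives the following.

\begin{lemma}[Second-order lossy AEP]\label{lem:aep}
There is a constant $C$ such that for all large $n$,
\[
\Prob\big[-\log B(X)>J+C\log n\big]\le2/\sqrt n.
\]
\end{lemma}

Lemmas~\ref{lem:rev} and~\ref{lem:aep} are proved in Appendix~\ref{app:aep}.

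\section{Discussion}

\subsection{Comparison with the Earlier Proofs}
The method of~\cite{KV,TK0,TK} tilts the codeword distribution and shows that the tilted distortion falls in a thin shell below $d$ with enough probability. This requires a proxy source to select the tilt, control of the resulting random tilt, and a second Berry-Esseen approximation conditional on the source sequence. It also requires a typical set on which the conditional moments are bounded. The proof in~\cite{TaK} changes the proxy and retains the typical-set analysis.

Inequality~\eqref{sup} replaces these steps. It has no hypothesis on $x$, and the tilt never has to be identified. Only one random quantity, the slope at $\lambda$, must be controlled. The price is generality: we need a convex distortion measure and a log-concave codeword distribution, so we do not recover the abstract-alphabet theorems of~\cite{KV,TaK}.

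\subsection{Stationary and Nonstationary Sources}
For $a>1$ the variance $\sigma_1^2$ grows exponentially in $n$. In our estimates the variances appear only through bounded monotone functions, such as $\delta_i$, in the bounded weights $\delta_i^2/\sigma_i^2$, and through their product, which equals $\sigma^{2n}$. This is why no case distinction in $a$ is needed.

\section{Conclusion}
The dispersion of the Gauss-Markov source follows from eigenvalue interlacing, one application of the Berry-Esseen theorem, and a tangent line to the logarithm of a distribution function. We have not tried to optimize the coefficient of $\log n/n$ in Theorem~\ref{th:ach}.

\appendices

\section{Proofs for Parameter Estimation}
\label{app:est}

\subsection{Proof of Theorem~\ref{th:est}}
\begin{proof}
Since $\hat a$ is scale invariant, take $\sigma=1$. The event in~\eqref{est1} is $\{T\ge0\}$, where $T\triangleq\sum(\pm U_{i-1}Z_i-\eta U_{i-1}^2)$. Its probability is at most $\E e^{\tau T}=(2\pi)^{-n/2}\int e^{-\Psi(u)/2}du$, where, with $u_0=0$,
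\[
\Psi(u)=\sum\big[(u_i-bu_{i-1})^2+\kappa u_{i-1}^2\big]=\sum p_{n-i}\Big(u_i-\frac{b\,u_{i-1}}{p_{n-i}}\Big)^2.
\]
The second equality follows by comparing coefficients and using~\eqref{pivots}. Integrating over $u_n,\ldots,u_1$ in turn gives~\eqref{est1}.

If $0<\tau<2\eta$, then $\kappa>0$, and $p_\ell\ge1$ by induction. Since $f(0)\ge0>f(1)$, the roots of $f$ satisfy $0\le\rho'<1<\rho$. From $\rho\rho'=b^2$ and $(\rho-1)(1-\rho')=\kappa$ we get $\rho\ge b^2$ and $1-\rho'\ge\kappa/\rho$. By~\eqref{pivots}, the products $\Delta_\ell\triangleq p_0\cdots p_\ell$ obey
\[
\Delta_\ell-\rho'\Delta_{\ell-1}=\rho(\Delta_{\ell-1}-\rho'\Delta_{\ell-2}),\qquad \Delta_{-1}=\Delta_0=1.
\]
Hence $\Delta_{n-1}\ge\rho^{n-1}(1-\rho')\ge\kappa\rho^{n-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exp}}
\begin{proof}
By Theorem~\ref{th:est}, each $\tau\in(0,2\eta)$ gives the exponent $\frac12\log\rho\ge\log|a\pm\tau|$. Letting $\tau\to2\eta$ or $\tau\to0$ yields $I^+$ for the upper tail, and the first and third cases of $I^-$ for the lower tail.

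In the middle case put $h\triangleq a-\eta$. The condition $\eta_1<\eta<\eta_2$ implies $|h|<1$ and $0<1-ah<2(1-h^2)$. Choose
\[
\tau=\eta\,\frac{1-ah}{1-h^2}\in(0,2\eta),\qquad z_0=\frac{1+a^2-2ah}{1-h^2}.
\]
Then $b=a-\tau=hz_0$ and $1+b^2+\kappa=1+a^2-2h\tau=(1+h^2)z_0$. So the roots of $f$ are $z_0$ and $h^2z_0$, and $\frac12\log\rho=\frac12\log z_0=I^-$.

For $z>1$, $f(z)$ decreases in $b^2$, so $\rho$ increases in $b^2$. Each of these bounds on the lower tail therefore also bounds the upper tail, which gives the two-sided statement.

Finally, take $\tau=\eta=\min(\eta(n),1/n)$ in Theorem~\ref{th:est}. This gives
$\Prob[|\hat a-a|\ge\eta(n)]\le2\tau^{-1}(a-1/n)^{-(n-2)}=a^{-n+o(n)}$.
\end{proof}

\section{The Spectrum and the Tilted Information}
\label{app:spec}

\subsection{Classical Results}
The proof of Theorems~\ref{th:main}--\ref{th:ach} uses the following four results. The last serves only to evaluate the informational quantities in Lemma~\ref{lem:info}.
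\begin{itemize}
\item \emph{Cauchy interlacing}~\cite[Sec.~4.3]{HJ}. If a real symmetric matrix has eigenvalues $\mu_1\le\cdots\le\mu_n$, and a principal submatrix of order $n-1$ has eigenvalues $\gamma_1\le\cdots\le\gamma_{n-1}$, then $\mu_i\le\gamma_i\le\mu_{i+1}$.
\item \emph{Berry-Esseen}~\cite[Sec.~XVI.5]{Feller}. For independent zero-mean $\xi_i$ with total variance $v>0$ and all real $z$, we have $|\Prob[\sum\xi_i>z\sqrt v]-Q(z)|\le6v^{-3/2}\sum\E|\xi_i|^3$.
\item \emph{Pr\'ekopa}~\cite{Prekopa}. If $f(z,t)$ is log-concave on $\R^n\times\R$ and integrable in $z$ for each $t$, then $t\mapsto\int f(z,t)\,dz$ is log-concave.
\item \emph{Reverse waterfilling}~\cite[Sec.~10.3.3]{CT}. Suppose that $\sum\min(\theta_n,\sigma_i^2)=nd<\sum\sigma_i^2$. Then $n\R_n(d)=\frac12\sum\log\max(1,\sigma_i^2/\theta_n)$, so that $\lambda_n=1/(2\theta_n)$. The optimal reproduction of $X$ has independent coordinates $\mathcal N(0,\max(0,\sigma_i^2-\theta_n))$.
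\end{itemize}

\subsection{Spectral Sums}

\begin{lemma}\label{lem:spec}
For every monotone $\phi\colon[0,g(\pi)]\to\R$,
\[
\Big|\sum\phi(\mu_i)-\frac n\pi\int_0^\pi\phi(g(w))\,dw\Big|\le|\phi(g(\pi))-\phi(0)|.
\]
\end{lemma}
\begin{proof}
Let $\gamma_0\triangleq0$ and $\gamma_i\triangleq g(i\pi/n)$ for $1\le i\le n$. The leading submatrix of $\mathsf F'\mathsf F$ of order $n-1$ is tridiagonal, with $1+a^2$ on the diagonal and $-a$ beside it. Its eigenvalues are $\gamma_1,\ldots,\gamma_{n-1}$, with eigenvectors $(\sin(ij\pi/n))_{j=1}^{n-1}$. Also $\mu_1\ge0$ and $\mu_n\le(1+a)^2=\gamma_n$, because $\|\mathsf Fu\|\le(1+a)\|u\|$. Interlacing thus gives $\mu_i\in[\gamma_{i-1},\gamma_i]$ for all $i$.

The same interval contains $g(w)$ for $(i-1)\pi/n\le w\le i\pi/n$. So $\phi(\mu_i)$ differs from the average of $\phi(g(w))$ over that range by at most $|\phi(\gamma_i)-\phi(\gamma_{i-1})|$. These errors telescope.
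\end{proof}

Since $\det\mathsf F=1$, we have $\prod\sigma_i^2=\sigma^{2n}$. Lemma~\ref{lem:spec} now gives
\begin{gather}
\sum\delta_i=nd+O(1),\qquad 2\lambda^2\sum\delta_i^2=n\bar V+O(1), \label{sums1}\\
\frac12\sum\log\frac{\sigma_i^2}{\delta_i}=\frac12\sum\log\frac{\sigma^2}{\delta_i}=n\bar R+O(1), \label{sums2}\\
\sum\frac{2\nu_i^2}{(1+4\lambda\nu_i)^2}\ge cn\quad\text{for some $c>0$ and all large $n$}. \label{sums3}
\end{gather}
Indeed, $\delta_i$, $\delta_i^2$, $\log(\sigma^2/\delta_i)$ and the summand in~\eqref{sums3} are bounded monotone functions of $\mu_i$, which we extend to $0$ by continuity. The integral corresponding to~\eqref{sums3} is positive because $\sigma^2/g(w)>\theta$ for $w$ near $0$.

\subsection{Quantiles of $J$}
By~\eqref{J}, \eqref{sums1} and~\eqref{sums2},
\[
\E J=n\bar R+O(1),\qquad \Var J=n\bar V+O(1).
\]
Moreover $J-\E J=\sum\lambda\delta_i(G_i^2-1)$ with $0<\lambda\delta_i\le\frac12$, so the Berry-Esseen error is $O(n^{-1/2})$. The law of $J$ is continuous. For $p\in(0,1)$ define $t_n(p)$ by $\Prob[J>t_n(p)]=p$. As $Q^{-1}$ is Lipschitz near $\epsilon$,
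\begin{equation}
t_n\big(\epsilon+O(n^{-1/2})\big)=n\bar R+\sqrt{n\bar V}\,Q^{-1}(\epsilon)+O(1). \label{quantile}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:info}}
\begin{proof}
By Lemma~\ref{lem:spec} and~\eqref{water}, $\frac1n\sum\min(\theta',\sigma_i^2)$ tends to a limit below $d$ if $\theta'<\theta$, and to a limit above $d$ if $\theta'>\theta$. Hence $\theta_n$ exists for large $n$, and $\theta_n\to\theta$. By reverse waterfilling, $n\R_n(d)$ is the left side of~\eqref{sums2} and $\jmath_n$ is the variable~\eqref{J}, both with $\theta_n$ in place of $\theta$. This substitution changes each $\delta_i$ and each $\lambda\delta_i$ by a factor between $\theta/\theta_n$ and $\theta_n/\theta$. So~\eqref{sums1} and~\eqref{sums2} give $\frac1n\Var[\jmath_n(U_1^n)]\to\bar V$ and $\R_n(d)\to\bar R$.
\end{proof}

\section{Converse Proof}
\label{app:conv}
\begin{proof}[Proof of Theorem~\ref{th:conv}]
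For every $y\in\R^n$,
\begin{equation}
\E\,e^{J+\lambda(nd-\|X-y\|^2)}=\prod\frac{\sigma_i}{\sqrt{\delta_i}}\,\E\,e^{\lambda\delta_iG_i^2-\lambda(X_i-y_i)^2}\le1. \label{dual}
\end{equation}
Indeed, if $\sigma_i^2\ge\theta$, then $\lambda\delta_i=\frac12$ and the $i$-th factor is the integral of the $\mathcal N(y_i,\theta)$ density. If $\sigma_i^2<\theta$, the factor is $\E e^{2\lambda y_iX_i-\lambda y_i^2}=e^{\lambda y_i^2(\sigma_i^2/\theta-1)}\le1$.

Suppose that with probability at least $1-\epsilon$, one of the codewords $y^{(1)},\ldots,y^{(M)}$ is within squared distance $nd$ of $X$. Let $t=t_n(\epsilon+n^{-1/2})$. With probability at least $n^{-1/2}$, this happens and also $J>t$. Summing~\eqref{dual} over the codewords,
\[
M\ge\E\sum_{m=1}^Me^{J+\lambda(nd-\|X-y^{(m)}\|^2)}\ge e^tn^{-1/2}.
\]
Take logarithms and apply~\eqref{quantile} and Lemma~\ref{lem:info}.
\end{proof}

\section{Achievability Proof}
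\label{app:ach}
\begin{proof}[Proof of Theorem~\ref{th:ach}]
Let $t=t_n(\epsilon-3n^{-1/2})$. By Lemma~\ref{lem:aep}, $B(X)\ge n^{-C}e^{-t}$ outside an event of probability at most $\epsilon-n^{-1/2}$. In particular $n^Ce^t\ge1$. Draw $M=\lceil n^{C+1}e^t\rceil$ independent copies of $Y$, independently of $X$. The probability that none of them covers $X$ is
\[
\E(1-B(X))^M\le\E e^{-MB(X)}\le\epsilon-n^{-1/2}+e^{-n}\le\epsilon.
\]
Some fixed codebook does at least as well. Since $\log M=t+O(\log n)$, the theorem follows from~\eqref{quantile} and Lemma~\ref{lem:info}.
\end{proof}

\section{Proof of Lossy AEP}
\label{app:aep}

\subsection{Proof of Lemma~\ref{lem:rev}}
\begin{proof}
Let $S\triangleq\|x-Y\|^2$ and $H(t)\triangleq\Prob[S\le t]$. If $\mathsf A$ is a symmetric square root of the covariance of $Y$, then
\[
H(t)=(2\pi)^{-n/2}\int e^{-\|z\|^2/2}\,\mathbf 1\{\|x-\mathsf Az\|^2\le t\}\,dz.
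\]
The indicator is that of a convex set of pairs $(z,t)$. So $H$ is log-concave by Pr\'ekopa's theorem.

If $S\ge D$ almost surely, the numerator in~\eqref{reverse} is at most $1$, and the infimum is $0$. Otherwise $H$ is positive in a neighborhood of $D$. The nondecreasing concave function $\log H$ then has a supporting line at $D$, with a finite slope $r\ge0$:
\[
H(t)\le H(D)e^{r(t-D)}\quad\text{for all }t.
\]
Choose $s=r+1/D$. By Fubini's theorem,
\[
\E e^{s(D-S)}=s\int_0^\infty e^{s(D-t)}H(t)\,dt\le sH(D)\int_0^\infty e^{1-t/D}dt=esD\,H(D).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:aep}}
\begin{proof}
Let $K(s)\triangleq\Lambda(X,s)+\log(esnd)$. By~\eqref{Lambda},
\[
K'(s)=\frac1s-nd+\sum\frac{\nu_i}{1+2s\nu_i}+\sum\frac{X_i^2}{(1+2s\nu_i)^2}.
\]

\emph{Curvature.} Every term of $K'$ is nonincreasing in $s$, so $K$ is concave. Differentiating the first sum and using~\eqref{sums3}, we get $K''\le-cn$ on $(0,2\lambda]$, for every value of $X$.

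\emph{Slope.} By~\eqref{params} and~\eqref{sums1},
\[
K'(\lambda)=\frac1\lambda-nd+\sum\delta_i+\theta N=O(1)+\theta N,\qquad N\triangleq\sum\frac{\delta_i^2}{\theta\sigma_i^2}(G_i^2-1).
\]
The weights in $N$ lie in $(0,1]$. For $|r|\le\frac14$ we have $\log\E e^{r(G_i^2-1)}=-r-\frac12\log(1-2r)\le2r^2$, and hence $\E e^{rN}\le e^{2nr^2}$. Markov's inequality with $r=\pm\frac12\sqrt{(\log n)/n}$ gives, for large $n$,
\[
\Prob\big[|N|>2\sqrt{n\log n}\big]\le2/\sqrt n.
\]

\emph{Maximum.} Suppose that $|N|\le2\sqrt{n\log n}$, so that $K'(\lambda)=O(\sqrt{n\log n})$. For large $n$, we have $K'(2\lambda)\le K'(\lambda)-cn\lambda<0$. By concavity, the supremum of $K$ may be restricted to $(0,2\lambda]$. By~\eqref{sup} and Taylor's theorem,
\begin{align*}
-\log B(X)&\le\sup_{0<s\le2\lambda}\Big[K(\lambda)+K'(\lambda)(s-\lambda)-\frac{cn}2(s-\lambda)^2\Big]\\
&\le J+\log(e\lambda nd)+\frac{K'(\lambda)^2}{2cn}\ \le\ J+C\log n.\qedhere
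\end{align*}
\end{proof}

\end{document}
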